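\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\real}{\mathsf{real}}
\newcommand{\simt}{\mathsf{sim}}
\newcommand{\epssim}{\epsilon_{\mathrm{sim}}}
\newcommand{\lamst}{\lambda^\star_{\min}}
\newcommand{\piexp}{\pi_{\mathrm{exp}}}
\newcommand{\pisim}{\pi^{\simt,\star}}
\newcommand{\fhat}{\widehat f}
\newcommand{\pif}{\pi^{\fhat}}
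\newcommand{\tr}{\operatorname{tr}}
\newcommand{\LEP}{\textsc{LearnExpPolicies}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Transferring Exploration by Contraction:\\
A Short Proof of the Sim-to-Real Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simulator too inaccurate to supply a near-optimal policy can still supply
good exploration policies. Wagenmaker et al.\ (2024) proved this for low-rank
MDPs: simulated exploration policies, random actions and least-squares
regression find an $\epsilon$-optimal policy from
$O(d^2H^{16}\epsilon^{-8}\log(H|\cF|/\delta))$ real episodes. We give a short,
self-contained proof. Their coverage argument is replaced by one linear
inequality between the sup norms of consecutive value functions, and the
simulator subroutine is analyzed with a single potential. Under the same
assumptions, the proof gives the better bound
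$O(H^8\epsilon^{-4}\log(H|\cF|/\delta))$, and it never uses that the real MDP
has low rank. We also show that the original algorithm needs a small indexing
correction, so that the first action of an episode is sometimes random.
\end{abstract}

\section{Introduction}

In many applications of reinforcement learning (RL), real episodes are
expensive and simulated ones are cheap. If the simulated transitions are within
$\epssim$ of the real ones in total variation, the simulator's optimal policy
loses at most $2H^2\epssim$ over a horizon of $H$ steps. Higher accuracy
requires real data, and the data must cover the states that matter.

Wagenmaker, Huang, Ke, Boots, Jamieson and Gupta \cite{W24} showed that the
simulator can provide this coverage. Their algorithm learns policies that excite
every direction of the simulator's feature space, runs them in the real
environment for part of an episode, and finishes with random actions. Their main
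theorem says that once $\epssim$ is below a threshold independent of $\epsilon$,
regression on polynomially many such episodes gives an $\epsilon$-optimal
policy.

The hard part of their proof is the coverage bound \cite[Lemma B.4]{W24}. It
labels state-action pairs as well or badly covered using the inverse covariance
of the unknown real features. It then groups states dyadically by their chance
of reaching a target set, discards groups of small probability, and splits
trajectories according to their last well-covered step. A second dyadic
decomposition passes from sets to Bellman errors. How much of this is needed?

We show that none of these steps is. Our main observation is that the
simulator's coverage guarantee can be written as a \emph{linear} inequality,
valid for every nonnegative function of the next state. Total-variation error
changes such an inequality only by a small multiple of the function's sup norm.
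For the real value functions $v_h$ of a nonnegative terminal reward, this gives
\[
\|v_h\|_\infty\le(\text{a term controlled by the exploration data})
+\rho\,\|v_{h+1}\|_\infty,\qquad \rho<1,
\]
and coverage follows by iteration.

Formally, we prove \cite[Theorem 1]{W24} with the same assumptions, mismatch
threshold, oracles and simulator subroutine, and with fewer samples. We use no
lemma of \cite{W24}. Beyond elementary linear algebra and probability, we need
only Hoeffding's lemma and inequality. One correction is unavoidable: the
exploration mixture must contain a policy whose first action is random.
Without it the statement is false (Proposition~\ref{prop:first}).

\section{Related Work}

\paragraph{Transfer with Mismatched Dynamics.}
The closest work is \cite{W24}, which contains the only earlier proof of the
theorem that we know. The algorithm is theirs. So are the idea that
logarithmically many random actions compensate for the mismatch, and the use of
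the simulation lemma \cite{KS02} when $\epssim$ is very small. Their proof also
bounds the norm of a simulator coefficient vector by a second moment. It then
bounds a squared probability by the probability, which leaves a square root.
Our Lemma~\ref{lem:onestep} keeps the estimate homogeneous, so it can be
iterated directly on value functions. Later work on shifted dynamics
\cite{Q24,Wu26} studies the reuse of source data in tabular MDPs.

\paragraph{Coverage and Fitted $Q$-Iteration.}
Domination of all transition distributions by one state distribution is known
as pushforward concentrability \cite{M03,XJ21}. Lemma~\ref{lem:onestep} is a
version with additive error. Related ways of turning feature coverage into
pointwise bounds or policy covers appear in \cite{A23,GMR23,MBFR23}, and
\cite{AFK24} gives a change of measure with additive error for general policy
covers. The passage from coverage to a good policy is standard
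\cite{CJ19,XJ20,S23}; we include its proof for completeness.

\paragraph{Experiment Design.}
The simulator subroutine runs \textsc{DynamicOED} \cite{WSJ23}, a Frank--Wolfe
method that extends \cite{WJ22}. Its guarantee in \cite{W24} rests on the
analysis in \cite{WSJ23}. We obtain the same guarantee by tracking the trace of
an inverse covariance, a potential familiar from spectral sparsification and
A-optimal design \cite{BSS12,MSTX19,LZ20}.

\section{Preliminaries}

The setting is that of \cite{W24}. We write $[H]=\{1,\dots,H\}$ and
$\|P-Q\|_{\mathrm{TV}}=\sup_B|P(B)-Q(B)|$. All functions are measurable, and
$\|\cdot\|$ is the Euclidean or operator norm.

\paragraph{Markov Decision Processes.}
Two MDPs, $\cM^\simt$ and $\cM^\real$, share a state space $\cS$, an action set
$\cA$ of finite size $A$, a horizon $H$, an initial state $s_1$, and known
rewards $r_h:\cS\times\cA\to[0,1]$. Their transition kernels are $P_h^\simt$
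and $P_h^\real$. We abbreviate $z_h=(s_h,a_h)$ and
$P_hv(z)=\int v(s')P_h(\mathrm ds'\mid z)$.

Policies are Markov and may be randomized. A \emph{mixture} draws a policy at
the start of each episode. We write $\E^{\simt,\pi}$ and $\E^{\real,\pi}$ for
expectations under a policy or mixture $\pi$. The real value of $\pi$ is
$V^\pi=\E^{\real,\pi}[\sum_h r_h(z_h)]$, and $V^\star=\sup_\pi V^\pi$. An
optimal policy of the simulator is denoted $\pisim$.

\begin{asm}\label{asm:tv}
There is $\epssim>0$ with
$\|P_h^\real(\cdot\mid z)-P_h^\simt(\cdot\mid z)\|_{\mathrm{TV}}\le\epssim$
for every $h$ and $z$.
\end{asm}

\paragraph{Function Approximation.}
An MDP is \emph{low-rank of dimension $d$} if
$P_h(\cdot\mid z)=\langle\phi(z),\mu_h(\cdot)\rangle$ for features
$\phi(z)\in\mathbb R^d$ with $\|\phi(z)\|\le1$ and vectors of signed measures
$\mu_h$ with $\||\mu_h|(\cS)\|\le\sqrt d$.

\begin{asm}\label{asm:rank}
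Each of the two MDPs is low-rank of dimension $d$. The learner knows only the
features of $\cM^\simt$.
\end{asm}

From now on $\phi$ and $\mu_h$ refer to the simulator, and
$\Lambda_h(\pi)=\E^{\simt,\pi}[\phi(z_h)\phi(z_h)^\top]$.

\begin{asm}\label{asm:reach}
There is $\lamst>0$ with $\sup_\pi\lambda_{\min}(\Lambda_h(\pi))\ge\lamst$ for
every $h$.
\end{asm}

Neither $\epssim$ nor $\lamst$ is known. The learner has a finite class
$\cF=\cF_1\times\dots\times\cF_H$, where $\cF_h$ consists of functions
$\cS\times\cA\to[0,H]$; we set $\cF_{H+1}=\{0\}$. Let $\pi^f$ be the greedy
policy of $f\in\cF$. In either MDP the Bellman operator is
$\cT f_{h+1}=r_h+P_h[\max_af_{h+1}(\cdot,a)]$.

\begin{asm}[Bellman Completeness]\label{asm:complete}
If $f_{h+1}\in\cF_{h+1}$, then $\cT^\real f_{h+1}$ and $\cT^\simt f_{h+1}$ lie
in $\cF_h$.
\end{asm}

\paragraph{Oracles and the PAC Objective.}
A \emph{regression oracle} minimizes squared loss over $\cF_h$ on a given
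dataset. A \emph{simulator oracle} either samples an episode of a given policy
in $\cM^\simt$, or returns a policy that is optimal in $\cM^\simt$ for a given
reward. Given $\epsilon>0$ and $\delta\in(0,1)$, the goal is to output, with
probability at least $1-\delta$, an \emph{$\epsilon$-optimal} policy
$\widehat\pi$, meaning $V^\star-V^{\widehat\pi}\le\epsilon$.

\section{Theoretical Results}

We first describe the algorithm and show why its first action must sometimes be
random. We then state the main theorem.

\subsection{Random Exploration Must Include the First Step}

Algorithm~\ref{alg:main} is the method of \cite[Algorithm 1]{W24}. Its
subroutine \LEP, restated in Appendix~\ref{app:sim}, returns a mixture whose
simulated feature covariance at step $h$ is well conditioned. We take the budget
$T$ to be a multiple of four.

\begin{algorithm}[ht]
\caption{Exploration policy transfer \cite{W24}, with the index $h=0$ included}
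\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{input:} budget $T$, accuracy $\epsilon$, confidence $\delta$
\For{$h=1,\dots,H$}
\State Run \LEP\ for step $h$ with $\zeta=4A^3\epsilon/H$ and
$\delta'=\delta/(4H)$
\State Let $\pi^h$ follow the returned mixture at steps $1,\dots,h$ and act
uniformly afterwards
\EndFor
\State Let $\pi^0$ act uniformly at every step
\State Collect $T/2$ real episodes with the uniform mixture $\piexp$ of
$\pi^0,\dots,\pi^H$
\For{$h=H,\dots,1$, with $\fhat_{H+1}=0$}
\State $\fhat_h\gets\argmin_{f\in\cF_h}\sum_{\text{episodes}}
\big(f(z_h)-r_h(z_h)-\max_a\fhat_{h+1}(s_{h+1},a)\big)^2$
\EndFor
\State Run each of $\pif$ and $\pisim$ for $T/4$ real episodes
\State \textbf{return} the one with the larger average return
\end{algorithmic}
\end{algorithm}

We have written out the rescaling of $\delta$ that ends the proof in
\cite{W24}. The only other difference is $\pi^0$. The text of \cite{W24} mixes
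$\pi^1,\dots,\pi^H$, although for early steps the proof of its Lemma B.4 calls
on exploration policies with index below $1$. The example behind
\cite[Proposition 5]{W24} shows that the omission matters.

\begin{prop}\label{prop:first}
Suppose $\pi^0$ is left out of $\piexp$. There are a simulator, a class $\cF$
and two real MDPs satisfying Assumptions~\ref{asm:tv}--\ref{asm:complete} and
condition \eqref{eq:cond} below, and valid choices of the simulator oracle and
the subroutine's initial policy, with the following property. For every $T$ and
every $\epsilon<\epssim$, on one of the two real MDPs the output fails to be
$\epsilon$-optimal with probability at least $1/2$.
\end{prop}

\subsection{Efficient Transfer via a Sup-Norm Recursion}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{asm:tv}--\ref{asm:complete} hold, that
\begin{equation}\label{eq:cond}
\epssim\le\frac{\lamst}{64dHA^3},
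\end{equation}
and that
\begin{equation}\label{eq:T}
T\ge2^{12}\cdot\frac{H^8}{\epsilon^4}\cdot\log\frac{4H|\cF|}{\delta}.
\end{equation}
Then the output of Algorithm~\ref{alg:main} is $\epsilon$-optimal with
probability at least $1-\delta$. The algorithm makes $H$ regression calls and
$\mathrm{poly}(d,H,\epsilon^{-1},\log\frac1\delta)$ simulator calls. In
particular, the conclusion holds under the budget
$T\ge c\,d^2H^{16}\epsilon^{-8}\log(H|\cF|/\delta)$ of
\cite[Theorem 1]{W24}, with $c=2^{14}$.
\end{theorem}

\paragraph{Why a Few Random Actions Suffice.}
Suppose $\Lambda_h(\pi^h)\succeq\lambda I$, and put $\rho=H\epssim/\lambda$.
Lemma~\ref{lem:onestep} shows that every bounded $v\ge0$ satisfies
\[
\|P_h^\real v\|_\infty\le\lambda^{-1}\E^{\real,\pi^h}[v(s_{h+1})]
+\rho\|v\|_\infty .
\]
Applying this over $k$ consecutive steps reduces the last term to a multiple
$\rho^k$ of the sup norm. The price is a factor $A^k$ in the first term, for
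imitating $k$ actions at random. Condition \eqref{eq:cond} lets us take
$\rho=(2A)^{-2}$, so the price is polynomial in the desired accuracy.
Appendices~\ref{app:tech}--\ref{app:sim} give the full proof.

\begin{rem}[The Other Indexing Convention]\label{rem:index}
The pseudocode of \cite{W24}, taken apart from its surrounding text, can also
be read as starting the random actions of $\pi^h$ at step $h$ itself and mixing
over $h\in[H]$. No policy then needs to be added. Theorem~\ref{thm:main} holds
for this version too, with the same constants (Appendix~\ref{app:final}).
\end{rem}

\section{Discussion}

The proof uses only two properties of the real MDP: closeness to the simulator
and Bellman completeness. Its rank plays no role. Two questions remain.
\begin{itemize}
\item The factor $H$ in $\rho$ is the error accumulated while following a
simulated policy. Can exploration policies trained for robustness avoid it?
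\item Does Algorithm~\ref{alg:main} achieve the rate $\epsilon^{-2}$ when
$\epssim$ is fixed? The factor $A^k$ prevents our argument from showing this.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{A23} A.~Agarwal, Y.~Song, W.~Sun, K.~Wang, M.~Wang and X.~Zhang.
Provable benefits of representational transfer in reinforcement learning.
\emph{COLT}, 2023.
\bibitem{AFK24} P.~Amortila, D.~Foster and A.~Krishnamurthy. Scalable online
exploration via coverability. \emph{ICML}, 2024. arXiv:2403.06571.
\bibitem{BSS12} J.~Batson, D.~Spielman and N.~Srivastava. Twice-Ramanujan
sparsifiers. \emph{SIAM Journal on Computing}, 2012.
\bibitem{CJ19} J.~Chen and N.~Jiang. Information-theoretic considerations in
batch reinforcement learning. \emph{ICML}, 2019.
\bibitem{GMR23} N.~Golowich, A.~Moitra and D.~Rohatgi. Exploring and learning
in sparse linear MDPs without computationally intractable oracles.
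arXiv:2309.09457, 2023.
\bibitem{H63} W.~Hoeffding. Probability inequalities for sums of bounded random
variables. \emph{Journal of the American Statistical Association}, 1963.
\bibitem{KS02} M.~Kearns and S.~Singh. Near-optimal reinforcement learning in
polynomial time. \emph{Machine Learning}, 2002.
\bibitem{LZ20} L.~C.~Lau and H.~Zhou. A local search framework for experimental
design. arXiv:2010.15805, 2020.
\bibitem{MSTX19} V.~Madan, M.~Singh, U.~Tantipongpipat and W.~Xie.
Combinatorial algorithms for optimal design. \emph{COLT}, 2019.
\bibitem{MBFR23} Z.~Mhammedi, A.~Block, D.~Foster and A.~Rakhlin. Efficient
model-free exploration in low-rank MDPs. \emph{NeurIPS}, 2023.
arXiv:2307.03997.
\bibitem{M03} R.~Munos. Error bounds for approximate policy iteration.
\emph{ICML}, 2003.
\bibitem{Q24} C.~Qu, L.~Shi, K.~Panaganti, P.~You and A.~Wierman. Hybrid
transfer reinforcement learning: Provable sample efficiency from
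shifted-dynamics data. arXiv:2411.03810, 2024.
\bibitem{S23} Y.~Song, Y.~Zhou, A.~Sekhari, J.~A.~Bagnell, A.~Krishnamurthy and
W.~Sun. Hybrid RL: Using both offline and online data can make RL efficient.
\emph{ICLR}, 2023.
\bibitem{W24} A.~Wagenmaker, K.~Huang, L.~Ke, B.~Boots, K.~Jamieson and
A.~Gupta. Overcoming the sim-to-real gap: Leveraging simulation to learn to
explore for real-world RL. arXiv:2410.20254, 2024.
\bibitem{WJ22} A.~Wagenmaker and K.~Jamieson. Instance-dependent near-optimal
policy identification in linear MDPs via online experiment design.
\emph{NeurIPS}, 2022. arXiv:2207.02575.
\bibitem{WSJ23} A.~Wagenmaker, G.~Shi and K.~Jamieson. Optimal exploration for
model-based RL in nonlinear systems. \emph{NeurIPS}, 2023. arXiv:2306.09210.
\bibitem{Wu26} Z.~Wu, R.~Zheng, J.~Zuo, Z.~Xu and F.~Kong. A unified
algorithmic framework for hybrid reinforcement learning in tabular MDPs with
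shifted transition dynamics. arXiv:2607.25207, 2026.
\bibitem{XJ20} T.~Xie and N.~Jiang. $Q^\star$ approximation schemes for batch
reinforcement learning: A theoretical comparison. \emph{UAI}, 2020.
\bibitem{XJ21} T.~Xie and N.~Jiang. Batch value-function approximation with
only realizability. \emph{ICML}, 2021. arXiv:2008.04990.
\end{thebibliography}

\appendix

\section{Technical Results}\label{app:tech}

Let $\xi$ have mean zero and take values in an interval of length $b$.
Hoeffding's lemma states that $\E e^{t\xi}\le e^{t^2b^2/8}$ for all real $t$.
Hoeffding's inequality states that the average of $n$ independent copies of
$\xi$ exceeds $u>0$ in absolute value with probability at most
$2e^{-2nu^2/b^2}$ \cite{H63}.

\begin{lemma}[Simulation Lemma]\label{lem:sim}
Let $0\le h<H$ and let $G\ge0$ be a bounded function of $z_1,\dots,z_{h+1}$.
For every policy or mixture $\pi$,
\[
|\E^{\real,\pi}G-\E^{\simt,\pi}G|\le h\epssim\|G\|_\infty .
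\]
Consequently $V^\star-V^{\pisim}\le2H^2\epssim$.
\end{lemma}
\begin{proof}
Replace the first $h$ kernels one at a time. Conditional expectations of $G$
lie in $[0,\|G\|_\infty]$, so by Assumption~\ref{asm:tv} each replacement costs
at most $\epssim\|G\|_\infty$. When $G$ is the total reward, this shows that
the real and simulated values of every policy differ by at most $H^2\epssim$.
The second claim follows.
\end{proof}

\section{Proof of Main Results}

Appendix~\ref{app:fqi} gives the standard reduction from learning to coverage.
Appendix~\ref{app:cover} contains the new coverage argument, and
Appendix~\ref{app:final} combines the two.

\subsection{Learning in $\real$ from Data with Coverage}\label{app:fqi}

\begin{lemma}\label{lem:fqi}
Let $\piexp$ be a fixed mixture and let $C,\kappa\ge0$. Suppose that for every
policy $\pi$, every $h\in[H]$ and every bounded $g\ge0$,
\begin{equation}\label{eq:cov}
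\E^{\real,\pi}[g(z_h)]\le C\,\E^{\real,\piexp}[g(z_h)]+\kappa\|g\|_\infty .
\end{equation}
Fit $\fhat$ as in Algorithm~\ref{alg:main} on $n$ independent episodes of
$\piexp$. Then with probability at least $1-\delta$,
\[
V^\star-V^{\pif}\le2H^2\sqrt{\frac{4C\log(H|\cF|/\delta)}{n}+\kappa}.
\]
\end{lemma}
\begin{proof}
All expectations and Bellman operators here are those of $\cM^\real$. Put
$\cE_h=\fhat_h-\cT\fhat_{h+1}$. By Assumption~\ref{asm:complete},
$|\cE_h|\le H$.

\emph{Regression.} Fix $h$, $f_h\in\cF_h$ and $f_{h+1}\in\cF_{h+1}$. For one
episode of $\piexp$, let
\[
D=f_h(z_h)-\cT f_{h+1}(z_h),\qquad
\xi=r_h(z_h)+\max_af_{h+1}(s_{h+1},a)-\cT f_{h+1}(z_h).
\]
The squared loss of $f_h$ minus that of $\cT f_{h+1}$ is $Y=D^2-2D\xi$. Given
$z_h$, the noise $\xi$ has mean zero and lies in an interval of length $H$.
Hoeffding's lemma and $|D|\le H$ give
\[
\E[e^{-Y/H^2}\mid z_h]\le e^{-D^2/(2H^2)}\le1-\frac{D^2}{4H^2}.
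\]
By Markov's inequality, the sum of $Y$ over the $n$ episodes is nonpositive
with probability at most $\exp(-n\E[D^2]/(4H^2))$. This sum is nonpositive for
the triple $(h,\fhat_h,\fhat_{h+1})$, because $\cT\fhat_{h+1}\in\cF_h$. A union
bound over the at most $H|\cF|$ triples shows that, with probability at least
$1-\delta$,
\begin{equation}\label{eq:reg}
\E^{\piexp}[\cE_h(z_h)^2]\le\frac{4H^2\log(H|\cF|/\delta)}{n}
\qquad\text{for all }h.
\end{equation}

\emph{Telescoping.} Since
$\fhat_{h+1}(z_{h+1})\le\max_a\fhat_{h+1}(s_{h+1},a)$, every policy $\pi$
satisfies
\[
\sum_{h=1}^H\E^\pi[\cE_h(z_h)]\le\max_a\fhat_1(s_1,a)-V^\pi,
\]
with equality for $\pi=\pif$. Subtracting and applying Jensen's inequality,
\[
V^\star-V^{\pif}\le2H\sup_{\pi,h}\sqrt{\E^\pi[\cE_h(z_h)^2]}.
\]
Now apply \eqref{eq:cov} to $g=\cE_h^2\le H^2$, and use \eqref{eq:reg}.
\end{proof}

\subsection{Coverage in $\real$ from Full-Rank Policies in $\simt$}
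\label{app:cover}

\begin{lemma}\label{lem:onestep}
Let $1\le h<H$, and let $\pi^h$ be a mixture with
$\Lambda_h(\pi^h)\succeq\lambda I$, where $\lambda>0$. Put
$\rho=H\epssim/\lambda$. Then every bounded $v:\cS\to[0,\infty)$ satisfies
\[
\|P_h^\real v\|_\infty\le\lambda^{-1}\E^{\real,\pi^h}[v(s_{h+1})]
+\rho\|v\|_\infty .
\]
\end{lemma}
\begin{proof}
Let $\theta=\int v\,\mathrm d\mu_h$. Then
$0\le P_h^\simt v=\langle\phi,\theta\rangle\le\|\theta\|$ everywhere, so
\[
\lambda\|\theta\|^2\le\E^{\simt,\pi^h}[\langle\phi(z_h),\theta\rangle^2]
\le\|\theta\|\,\E^{\simt,\pi^h}[v(s_{h+1})].
\]
Hence
$\|P_h^\simt v\|_\infty\le\|\theta\|\le\lambda^{-1}\E^{\simt,\pi^h}[v(s_{h+1})]$.
Changing $\simt$ to $\real$ costs at most $\epssim\|v\|_\infty$ on the left, by
Assumption~\ref{asm:tv}, and $h\epssim\|v\|_\infty/\lambda$ on the right, by
Lemma~\ref{lem:sim}. Finally, $1+h/\lambda\le H/\lambda$ because
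$\lambda\le\tr\Lambda_h(\pi^h)\le1$.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $\pi^0,\dots,\pi^{H-1}$ be mixtures such that $\pi^h$ acts uniformly after
step $h$. Suppose $\Lambda_h(\pi^h)\succeq\lambda I$ for $1\le h<H$, where
$0<\lambda\le1$ and $\rho=H\epssim/\lambda\le1$. Then for every policy $\pi$,
step $t\in[H]$, integer $k\ge1$ and bounded $g\ge0$,
\[
\E^{\real,\pi}[g(z_t)]\le\frac{A^k}{\lambda}\sum_{h=0}^{H-1}
\E^{\real,\pi^h}[g(z_t)]+\rho^k\|g\|_\infty .
\]
\end{lemma}
\begin{proof}
For $h\le t$, let $v_h(s)$ be the expectation of $g(z_t)$ when $\pi$ is run in
$\cM^\real$ from state $s$ at step $h$. The policy $\pi$ gives each action at
most $A$ times its uniform probability. Therefore
\begin{equation}\label{eq:imitate}
\E^{\real,\pi^h}[v_{h+1}(s_{h+1})]\le A^{t-h}\,\E^{\real,\pi^h}[g(z_t)],
\qquad0\le h<t.
\end{equation}
If $t\le k$, the case $h=0$ proves the lemma. Otherwise,
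Lemma~\ref{lem:onestep} and \eqref{eq:imitate} give, for $t-k\le h<t$,
\[
\|v_h\|_\infty\le\|P_h^\real v_{h+1}\|_\infty
\le\frac{A^k}{\lambda}\,\E^{\real,\pi^h}[g(z_t)]+\rho\|v_{h+1}\|_\infty .
\]
Chain these $k$ inequalities, using $\rho\le1$. The claim follows since
$\E^{\real,\pi}[g(z_t)]\le\|v_{t-k}\|_\infty$ and
$\|v_t\|_\infty\le\|g\|_\infty$.
\end{proof}

\subsection{Proof of the Upper Bound}\label{app:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The oracle counts follow from Lemma~\ref{lem:design}, since
$1/\zeta\le H/\epsilon$. If $\epsilon\ge H$, every policy is
$\epsilon$-optimal. So assume $\epsilon<H$, and put $x=H^2/\epsilon\ge1$ and
$L=\log(4H|\cF|/\delta)$. Then \eqref{eq:T} reads $T\ge2^{12}x^4L$. We first
show that, with probability at least $1-\delta/2$, one of the two candidate
policies is $\epsilon/2$-optimal.

\paragraph{Case 1: $\epssim\le1/(4x)$.}
The policy $\pisim$ is $\epsilon/2$-optimal by Lemma~\ref{lem:sim}.

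\paragraph{Case 2: $\epssim>1/(4x)$.}
By \eqref{eq:cond}, $\zeta=4A^3H/x\le16A^3H\epssim\le\lamst/(4d)$. Set
$\lambda=4A^2H\epssim\le1$, so that $\rho=(2A)^{-2}$. By
Lemma~\ref{lem:design} and \eqref{eq:cond}, with probability at least
$1-\delta/4$,
\begin{equation}\label{eq:eig}
\Lambda_h(\pi^h)\succeq\frac{\lamst}{8d}I\succeq A\lambda I\succeq\lambda I
\qquad\text{for all }h\in[H].
\end{equation}
Condition on a simulator run for which this holds. Let $k\ge1$ be the least
integer with $(2A)^k\ge8x$. Then $A^k\le8Ax$ and $\rho^k\le1/(64x^2)$. For
$g\ge0$, the definition of $\piexp$ gives
\begin{equation}\label{eq:mix}
\sum_{h=0}^{H-1}\E^{\real,\pi^h}[g(z_t)]\le2H\,\E^{\real,\piexp}[g(z_t)].
\end{equation}
Moreover, $2HA^k/\lambda\le4x/(A\epssim)\le16x^2$. So Lemma~\ref{lem:cover}
yields \eqref{eq:cov} with $C=16x^2$ and $\kappa=1/(64x^2)$. By
Lemma~\ref{lem:fqi} with $n=T/2$, with probability at least $1-\delta/4$,
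\[
V^\star-V^{\pif}\le2H^2\sqrt{\frac1{32x^2}+\frac1{64x^2}}
\le\frac{H^2}{2x}=\frac\epsilon2 .
\]

\paragraph{Selecting a Policy.}
By Hoeffding's inequality, each of the two average returns is within
$\epsilon/4$ of its mean, except with probability
$2\exp(-T\epsilon^2/(32H^2))\le2e^{-128L}\le\delta/4$. Choosing the larger
average then loses at most another $\epsilon/2$. The failure probabilities sum
to at most $\delta$.

For the last assertion, note that $x^4\le d^2x^8=d^2H^{16}/\epsilon^8$, and
that $L\le3\log(H|\cF|/\delta)$ when $H|\cF|\ge2$. If $H=|\cF|=1$, then
$\fhat_1=r_1$ and both candidates are optimal.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:index}]
Making the action at step $h$ uniform replaces $\Lambda_h$ by a matrix that is
at least $\Lambda_h/A$. The spare factor $A$ in \eqref{eq:eig} absorbs this
loss. The policy $\pi^1$ is now uniform at every step, so it also serves as
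$\pi^0$. Each of the $H$ components of $\piexp$ then occurs at most twice on
the left of \eqref{eq:mix}, which therefore still holds. The rest of the proof
is unchanged.
\end{proof}

\section{Learning Full-Rank Policies in $\simt$}\label{app:sim}

We restate \LEP\ \cite[Algorithm 5]{W24}, with its call to \textsc{DynamicOED}
written out. Its inputs are a step $h$, a regularizer $\zeta>0$ and a
confidence $\delta'\le1/4$. Round $j=1,2,\dots$ starts afresh and uses
$n=\lceil2^{j/3}\rceil$ batches of $K=\lceil2^{2j/3}\rceil$ simulated episodes,
for a total of $T_j=nK$.

Batch $i=0,\dots,n-1$ runs a policy $\sigma_i$ and records the average $X_i$ of
$\phi(z_h)\phi(z_h)^\top$. The initial policy $\sigma_0$ is arbitrary. For
$i\ge1$, the oracle chooses $\sigma_i$ to maximize the expectation of
\[
\phi(z_h)^\top B_i^{-2}\phi(z_h),\qquad\text{where}\quad
B_i=\sum_{l<i}(X_l+\zeta I).
\]
This is the Frank--Wolfe step for the objective $\tr((X+\zeta I)^{-1})$, whose
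gradient at the average of $X_0,\dots,X_{i-1}$ is $-i^2B_i^{-2}$.

Call round $j$ \emph{long} if
$T_j\ge c_0\zeta^{-9}\log^{3/2}(jT_j/\delta')$. The procedure stops after the
first long round with
$\lambda_{\min}(K\sum_iX_i)\ge12544\,d\log((4+64T_j)/\delta')$, or else after a
preset round $J$ with $2^J=\mathrm{poly}(d,\zeta^{-1},\log\frac1{\delta'})$. It
returns the uniform mixture of that round's policies. The absolute constants
left unspecified in \cite{W24} are taken large enough that $c_0\ge4$ and round
$J$ is long. We need only that the output comes from a long round $j\le J$.

\begin{lemma}\label{lem:design}
\LEP\ makes $\mathrm{poly}(d,\zeta^{-1},\log\frac1{\delta'})$ simulator calls.
If $\zeta\le\lamst/(4d)$, then with probability at least $1-\delta'$ its output
$\pi$ satisfies $\Lambda_h(\pi)\succeq\frac{\lamst}{8d}I$.
\end{lemma}
\begin{proof}
Round $j$ makes at most $2T_j$ calls, and $4\le T_j\le4\cdot2^j$. This gives
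the first claim. For the second, write $M_i=\Lambda_h(\sigma_i)$.

\emph{Sampling error.} Covariances have trace at most $1$, so $\lamst\le1/d$
and $\zeta\le1/(4d^2)$. In a long round, with $\ell=\log(jT_j/\delta')\ge1$, we
have $2^j\ge\zeta^{-9}\ell^{3/2}$. Hence
\[
n\ge\zeta^{-3}\ge16/\zeta,\qquad K\ge\zeta^{-6}\ell\ge16d^2\zeta^{-2}\ell .
\]
Each entry of $\phi\phi^\top$ lies in an interval of length $1$. By Hoeffding's
inequality, conditionally on the earlier batches, a given entry of $X_i-M_i$
exceeds $\zeta/(4d)$ in absolute value with probability at most
$2e^{-K\zeta^2/(8d^2)}\le2e^{-2\ell}$. The round has $nd^2\le T_j$ such
entries, and $2T_je^{-2\ell}\le\delta'/(2j^2)$. Summing over $j$, with
probability at least $1-\delta'$ we have $\|X_i-M_i\|\le\zeta/4$ in every batch
of every long round. Assume this, and fix a long round.

\emph{Potential.} Let $u_i=\tr(B_i^{-1})$. For $1/\zeta\le i<n$ we have
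$B_i\succeq I\succeq M_i$ and $B_{i+1}\succeq B_i+M_i$. The inequality
$(1+y)^{-1}\le1-y/2$ on $[0,1]$, applied to $B_i^{-1/2}M_iB_i^{-1/2}$, gives
$B_{i+1}^{-1}\preceq B_i^{-1}-\frac12B_i^{-1}M_iB_i^{-1}$. Therefore
\[
u_i-u_{i+1}\ge\tfrac12\tr(B_i^{-2}M_i)\ge\frac{\lamst}{2}\tr(B_i^{-2})
\ge\frac{\lamst}{2d}u_i^2 .
\]
The second step uses the optimality of $\sigma_i$ and
Assumption~\ref{asm:reach}, and the third is Cauchy--Schwarz. Dividing by
$u_iu_{i+1}\le u_i^2$ gives $1/u_{i+1}-1/u_i\ge\lamst/(2d)$. There are at least
$n-2/\zeta\ge7n/8$ such indices $i$, so
$\lambda_{\min}(B_n)\ge1/u_n\ge7n\lamst/(16d)$. We conclude that
\[
\frac1n\sum_{i<n}M_i\succeq\frac{B_n}{n}-\frac{5\zeta}{4}I
\succeq\Big(\frac7{16}-\frac5{16}\Big)\frac{\lamst}{d}I
=\frac{\lamst}{8d}I.\qedhere
\]
\end{proof}

\section{Lower Bound Proof}

\begin{proof}[Proof of Proposition~\ref{prop:first}]
We use the construction of \cite[Proposition 5]{W24}. Let $H=d=2$,
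$\cS=\{0,1\}$, $s_1=0$ and $\cA=\{1,2,3,4\}$, with $r_1=0$ and $r_2(s,a)=s$.
In the simulator, action $1$ leads to state $0$ and every other action leads to
a uniform state. Take $\phi(s,1)=(1,0)$ and $\phi(s,a)=(0,1)$ for $a\ne1$, with
$\mu_h(0)=(1,\frac12)$ and $\mu_h(1)=(0,\frac12)$. Playing actions $1$ and $4$
with equal probability shows that we may take $\lamst=1/2$. Thus
\eqref{eq:cond} holds with $\epssim=2^{-15}$.

For $i\in\{2,3\}$, the real MDP $\cM^i$ differs only in that action $i$ leads
to state $1$ with probability $\frac12+\epssim$. It is low-rank of dimension
$2$, with the next-state distribution as its feature vector. Let
$\cF_2=\{r_2\}$, and let $\cF_1$ consist of the Bellman backups of $r_2$ in the
three MDPs. All four assumptions hold.

Actions $2$, $3$ and $4$ have identical features, rewards and transitions in
the simulator. We may therefore let the oracle and the initial policies use
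only actions $1$ and $4$. Without $\pi^0$, every exploration episode then
starts with one of these two actions, so $\fhat$ has the same law in $\cM^2$
and $\cM^3$. For some $i\in\{2,3\}$, the first action of $\pif$ thus differs
from $i$ with probability at least $1/2$. The first action of $\pisim$ is $4$.
On this event both candidates have value at most $\frac12$ in $\cM^i$, whereas
$V^\star=\frac12+\epssim$.
\end{proof}

\end{document}
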